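# Redundant Variables in DC Approximations of the ℓ₂,₀-Norm: a Staircase Law in the Number of Classes and its Application to Stochastic DCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex approximations of the $\ell_{2,0}$-norm are used in classification to discard irrelevant and redundant variables. We ask how many linearly redundant variables their local minimizers can keep, as a function of the number $Q$ of classes. The answer is governed by the set of scalar operators that are sums of $Q-1$ orthogonal projections. For the exponential approximation, this gives a formula for the worst-case redundancy in terms of the size of the selected coefficients, with infinitely many jumps once $Q\ge5$. We prove that the formula is exact when $Q\le5$ or $Q-1$ is the order of a Hadamard matrix. For every other $Q$, it is exact outside two short intervals and correct up to a factor $1+O(Q^{-2})$ inside them. We also show that the approximation parameter must be exponential in $Q$ to exclude redundant local minimizers, and that stochastic DCA can converge to such points. An explicit elimination step removes this dependence on $Q$.

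## 1. Introduction

This paper is concerned with the problem

$$\min_{W,b}\Big\{F(W,b)=\frac1n\sum_{i=1}^n \ell_i(W^Tx_i+b)+\lambda\tilde p(W)\Big\},\qquad \tilde p(W)=\sum_{j=1}^d\eta(\|W_j\|),\tag{1}$$

where $\ell_i$ is the loss of the sample $x_i\in\mathbb R^d$, $W_j$ is the $j$-th row of $W\in\mathbb R^{d\times Q}$, and $\lambda>0$. The variable $j$ is selected if $W_j\ne0$. The penalty $\tilde p$ is a DC (Difference of Convex functions) approximation of the number $\|W\|_{2,0}$ of selected variables. Le Thi et al. (2017; 2020) developed a stochastic DC algorithm (SDCA) for (1). They applied it to multiclass logistic regression with $\eta(r)=1-e^{-\alpha r}$.

One purpose of their model is to remove redundant variables. The plainest kind of redundancy is linear dependence, which occurs with dummy coding and whenever $d>n$. Let $X\in\mathbb R^{n\times d}$ be the data matrix, with non-zero columns $X_j$. For a non-empty set $T$ of variables, write

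$$s=|T|,\qquad k=\operatorname{rank}X_T,\qquad m=s-k.$$

We call $m/k$ the *redundancy* of $T$. The support of a global minimizer of the $\ell_{2,0}$ problem has no redundancy, because a dependent variable can be expressed through the others. Our question is how much of this property survives the approximation.

For scalar coefficients it survives entirely: local minimizers of strictly concave penalties select independent columns (Rao & Kreutz-Delgado, 1999; Chen et al., 2010). For vector coefficients, concave row penalties go back at least to Cotter et al. (2005). The support bounds for arbitrary designs that we know from the literature are dimension counts. For instance, Shenouda et al. (2024) show that the multi-task lasso has a solution whose support is at most the product of the ranks of the inputs and the outputs. In our setting, such a count allows a redundancy of $Q-2$, however concave the penalty is. Another line of work relates the minimizers of DC approximations to those of the original problem (Le Thi et al., 2015; Li et al., 2021). It does not answer our question, since a *local* minimizer of the $\ell_{2,0}$ problem may be arbitrarily redundant.

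**Paper's contribution.** Put $q=Q-1$. Let $\Sigma_q$ be the set of real numbers $\sigma$ such that $\sigma I$ is a sum of $q$ orthogonal projections on a non-zero Hilbert space, and let

$$\Phi_q(t)=\sup\Big\{\frac1{\sigma-1}:\ \sigma\in\Sigma_q,\ \sigma>1+t\Big\},\qquad \sup\emptyset=0.\tag{2}$$

We show that $\Phi_q(t)$ is the worst-case redundancy of the variables with $\alpha\|W_j\|>t$ at a local minimizer, with the qualifications given in the abstract (Theorem 3). We then prove that, for fixed $\lambda$, the value of $\alpha$ beyond which no local minimizer is redundant is $e^{Q/2+O(\log Q)}$ (Theorem 4). Finally, we add an elimination step to SDCA, with which $\alpha$ of order $\log\operatorname{rank}X$ suffices for every $Q$ (Theorem 5).

Section 2 proves the upper bounds for any loss. Section 3 treats multiclass logistic regression and SDCA, and Section 4 concludes.

## 2. Upper bounds via sums of projections

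Norms of matrices are Frobenius norms, and $\circ$ denotes the entrywise product.

### 2.1. Outline of sums of projections and Clifford matrices

Kruglyak et al. (2002; 2003) established the following facts.

(i) $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$.

(ii) For $q\ge4$, let $t_q\ge1$ solve $t+1/t=q-2$. Then
$$\Sigma_q=\Lambda_q\ \cup\ [\,1+1/t_q,\ 1+t_q\,]\ \cup\ (q-\Lambda_q),$$
where $\Lambda_q=\{0,\,1,\,1+\frac1{q-1},\,1+\frac1{q-2},\dots\}$ consists of $0$, $1$ and their iterates under $\sigma\mapsto1+1/(q-1-\sigma)$. These iterates increase to $1+1/t_q$.

(iii) Every rational $\sigma\in\Sigma_q$ is realized in finite dimension.

Thus $\Sigma_q$ is closed and its rational points are dense in it. By doubling the dimension, the projections in (iii) may be taken real.

We also use real symmetric $N\times N$ matrices $\gamma_1,\dots,\gamma_q$ with $\gamma_a\gamma_c+\gamma_c\gamma_a=2\delta_{ac}I$. They exist for $N=2^q$ (see Bourin et al., 2012). For $z\in\mathbb R^q$, the matrix $\gamma(z)=\sum_az_a\gamma_a$ satisfies $\gamma(z)^2=\|z\|^2I$. A Hadamard matrix of order $q$ is a $\pm1$ matrix $H$ with $H^TH=qI$. One exists for every power of two, and conjecturally for every multiple of four.

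### 2.2. Bounds for every group dimension

We call $\eta$ *admissible* if it is continuous on $[0,\infty)$ with $\eta(0)=0$, and $C^2$ on $(0,\infty)$ with $\eta'>0>\eta''$. Set
$$\kappa(r)=\eta'(r)/r,\qquad \theta(r)=-r\eta''(r)/\eta'(r).$$
We have $\theta(r)=\alpha r$ for the exponential penalty and $\theta(r)=1-p$ for $\eta(r)=r^p$. At a point $ru$ with $r>0$ and $\|u\|=1$, the gradient and Hessian of $\eta(\|\cdot\|)$ are

$$\eta'(r)u\qquad\text{and}\qquad\kappa(r)\big[I-(1+\theta(r))uu^T\big].\tag{3}$$

In this section, $\eta$ is admissible and $W\in\mathbb R^{d\times q}$ is a local minimizer of $\tilde p$ on $\{W':XW'=XW\}$. No assumption on the loss is needed. Fix a non-empty set $T$ of selected variables. For $j\in T$, put $r_j=\|W_j\|$, $u_j=W_j/r_j$, $\kappa_j=\kappa(r_j)$ and $\theta_j=\theta(r_j)$. Let $\theta_*=\min_T\theta_j$, and let $U$ be the $s\times q$ matrix with rows $u_j$. Let $P$ be the orthogonal projection onto the $m$-dimensional space

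$$\Big\{z\in\mathbb R^T:\ \sum_{j\in T}z_j\kappa_j^{-1/2}X_j=0\Big\}.\tag{4}$$

For any orthogonal projection $\Pi$ of $\mathbb R^s$, the space $\mathcal K_\Pi=\{Z\in\mathbb R^{s\times q}:\Pi Z=Z\}$ has dimension $q\operatorname{rank}\Pi$. Define $A_\Pi:\mathcal K_\Pi\to\mathbb R^s$ by $A_\Pi Z=(\langle Z_j,u_j\rangle)_j$. Its adjoint is $z\mapsto\Pi\operatorname{diag}(z)U$, so

$$A_\Pi A_\Pi^*=\Pi\circ UU^T.\tag{5}$$

**Lemma 1.** *The matrix $M=P\circ UU^T$ satisfies $0\preceq M\preceq I/(1+\theta_*)$.*

*Proof.* For $Z\in\mathcal K_P$, the perturbation $W_j+\epsilon\kappa_j^{-1/2}Z_j$, $j\in T$, preserves $XW$. By (3), the second derivative of $\tilde p$ at $\epsilon=0$ is $\|Z\|^2-\sum_j(1+\theta_j)\langle Z_j,u_j\rangle^2$. It is non-negative, so $\|A_PZ\|^2\le\|Z\|^2/(1+\theta_*)$. The claim follows from (5). □

**Theorem 1.** *The following bounds hold.*

*a) $m\le k/\theta_*$ and $m\le(q-1)k$.*

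*b) If $\theta_*>q-1$, then $m=0$.*

*c) If $q\ge2$ and $\theta_*>q-2$, then $m\le k/(q-1)$.*

*d) If $q\ge2$ and $\theta_*>1/(q-1)$, then $m\le(q-2)k$.*

*Proof.* a) We have $m=\operatorname{tr}M\le s/(1+\theta_*)$, which is the first bound. Moreover,

$$A_{I-P}A_{I-P}^*=I-M\succeq\frac{\theta_*}{1+\theta_*}I.\tag{6}$$

Hence $A_{I-P}$ is onto and $s\le qk$.

b) By (5), $\operatorname{rank}M\le qm$. Thus $m=\operatorname{tr}M\le qm/(1+\theta_*)$, which forces $m=0$.

c) Let $J_{ac}=e_ae_c^T-e_ce_a^T$ for $1\le a<c\le q$, and let $0\ne Z\in\mathcal K_P$. Then $ZJ_{ac}\in\mathcal K_P$ and $\sum_{a<c}\|ZJ_{ac}\|^2=(q-1)\|Z\|^2$. Lagrange's identity, applied to each row, gives
$$\|Z\|^2-\|A_PZ\|^2=\sum_{a<c}\|A_P(ZJ_{ac})\|^2\le\frac{q-1}{1+\theta_*}\|Z\|^2<\|Z\|^2.$$
So $A_P$ is injective and $qm\le s=k+m$.

d) Let $B=A_{I-P}\otimes I_N$, whose domain has dimension $qkN$. By (6), $BB^*\succ I/q$. Therefore the range of $B^*$ has dimension $sN$, and its non-zero vectors satisfy $\|Bv\|^2>\|v\|^2/q$.

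For $y=(y_j)_{j\in T}\in\operatorname{ran}(I-P)\otimes\mathbb R^N$, define $v$ in the domain of $B$ by $v_{ja}=\gamma_ay_j$. Then $\|v\|^2=q\|y\|^2$ and $(Bv)_j=\gamma(u_j)y_j$, so $\|Bv\|^2=\|v\|^2/q$. These vectors $v$ form a space of dimension $kN$ that meets the range of $B^*$ only at $0$. Hence $sN+kN\le qkN$. □

Part a) is an elementary trace and dimension count. The finer dependence on $q$ starts with part b), which is a maximum principle like Earnshaw's theorem in electrostatics. Indeed, the Laplacian of $\eta(\|\cdot\|)$ is $\kappa(q-1-\theta)$. For groups, dependence is therefore excluded by superharmonicity, which coincides with concavity only when $q=1$.

### 2.3. The complete bound for Hadamard dimensions

The next theorem shows that $1+\theta_*$ can be rounded up to a point of $\Sigma_q$. The first step of the proof combines Clifford and Hadamard matrices. This device was used by Bourin et al. (2012) for partial traces, and Lalonde (2026) proved the corresponding result on quantum colorings of spheres. The last step is a potential argument in the style of Casazza & Fickus (2009).

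**Theorem 2.** *If a Hadamard matrix of order $q$ exists and $m\ge1$, then there is $\sigma\in\Sigma_q$ with $1+\theta_*\le\sigma\le s/m$. In particular, $m/k\le1/(\sigma-1)$.*

*Proof.* Let $H$ be a Hadamard matrix with rows $H_a$, and put $\Gamma_a(u)=\gamma(H_a\circ u)$. For unit vectors $u,u'$ we have $\Gamma_a(u)^2=I$, and $H^TH=qI$ gives $\sum_a\Gamma_a(u)\Gamma_a(u')=q\langle u,u'\rangle I$.

For $c=1,\dots,q$, let $B_c(u)$ be the $qN\times N$ block column whose $a$-th block is $q^{-1/2}H_{ac}\Gamma_a(u)$. Then
$$B_c(u)^TB_c(u')=\langle u,u'\rangle I_N,\qquad B_c(u)^TB_{c'}(u)=\delta_{cc'}I_N.$$
By the second identity, the square matrix $[B_1(u),\dots,B_q(u)]$ is orthogonal. Hence $\sum_cB_c(u)B_c(u)^T=I_{qN}$.

Next, write $P_{ij}=\langle v_i,v_j\rangle$ with $v_j\in\mathbb R^m$ and $\sum_jv_jv_j^T=I_m$. Put $D=mqN$ and
$$L_c=[\,v_1\otimes B_c(u_1),\ \dots,\ v_s\otimes B_c(u_s)\,]\in\mathbb R^{D\times sN}.$$
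The identities above give $L_c^TL_c=M\otimes I_N$ and $\sum_cL_cL_c^T=I_D$. Let $\Pi_c$ be the projection onto the range of $L_c$. Its rank is at most $sN$, and Lemma 1 gives $L_cL_c^T\preceq\Pi_c/(1+\theta_*)$. Thus $S=\sum_c\Pi_c$ satisfies

$$S\succeq(1+\theta_*)I_D,\qquad \operatorname{tr}S\le qsN=Ds/m.\tag{7}$$

Finally, fix $\nu>0$. On the compact set of tuples of projections $(\Pi_c')$ with $\operatorname{rank}\Pi_c'=\operatorname{rank}\Pi_c$, choose a minimizer of $\operatorname{tr}e^{-\nu S'}$, where $S'=\sum_c\Pi'_c$. Vary one projection as $e^{\epsilon J}\Pi_c'e^{-\epsilon J}$ with $J$ skew-symmetric. Stationarity gives
$$\operatorname{tr}\big(J\,(\Pi_c'e^{-\nu S'}-e^{-\nu S'}\Pi_c')\big)=0.$$
The commutator is itself skew-symmetric, so it vanishes. Every $\Pi_c'$ therefore preserves the eigenspaces of $S'$. Restricting to the lowest eigenspace shows that the least eigenvalue $\sigma_\nu$ of $S'$ belongs to $\Sigma_q$.

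Since $\operatorname{tr}S'=\operatorname{tr}S$, (7) gives $\sigma_\nu\le s/m$. It also gives
$$e^{-\nu\sigma_\nu}\le\operatorname{tr}e^{-\nu S'}\le\operatorname{tr}e^{-\nu S}\le De^{-\nu(1+\theta_*)},$$
so $\sigma_\nu\ge1+\theta_*-(\log D)/\nu$. As $\Sigma_q$ is closed, any limit point of $\sigma_\nu$ as $\nu\to\infty$ has the required properties. □

## 3. Application to Multiclass Logistic Regression

From now on, $\ell_i(z)=\log\sum_{c=1}^Qe^{z_c}-z_{y_i}$. The data are *standardized*: each column of $X$ has mean $0$ and $\|X_j\|^2=n$. Let $\mathbb R_0^Q$ be the space of vectors with zero sum, which has dimension $q=Q-1$. Adding a constant vector to $b$ does not change $F$, so we take $b\in\mathbb R^Q_0$.

If $\pi$ is the softmax of $z$, the gradient of $\ell_i$ at $z$ is $\pi-e_{y_i}\in\mathbb R_0^Q$. Its Hessian is the quadratic form $v\mapsto\operatorname{Var}_\pi(v)$, and

$$(\min_c\pi_c)\|v\|^2\le\operatorname{Var}_\pi(v)\le\tfrac12\|v\|^2\qquad(v\in\mathbb R^Q_0).\tag{8}$$

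Let $G$ be the $n\times Q$ matrix whose rows are the gradients of the $\ell_i$, divided by $n$. At a local minimizer, and more generally at a critical point,

$$\lambda\kappa_jW_j=-X_j^TG\qquad\text{whenever }W_j\ne0.\tag{9}$$

So the rows of $W$ lie in $\mathbb R_0^Q$, and Section 2 applies to local minimizers with $q=Q-1$.

### 3.1. The worst-case redundancy

We call a local minimizer *non-degenerate* if it selects every variable and the Hessian of $F$ there is positive definite on $\mathbb R^{d\times Q}\times\mathbb R_0^Q$. The following lemma builds such minimizers for any admissible $\eta$.

**Lemma 2.** *Let $C$ be an $s\times s$ correlation matrix with least positive eigenvalue $\mu$. Let $U$ have unit rows $u_j\in\mathbb R_0^Q$ and columns in $\operatorname{ran}C$. Let $\sigma>1$, and assume that $\sum_j\langle Z_j,u_j\rangle^2\le\|Z\|^2/\sigma$ for all $Z$ with rows in $\mathbb R_0^Q$ and $CZ=0$. Let $r>0$ and $\pi_0=e^{-2rs^{3/2}}/Q$, and assume that*

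$$\lambda\eta'(r)s<\pi_0\sqrt\mu,\qquad\frac{\lambda\kappa(r)}{\pi_0\mu}<\frac1{1+\theta(r)}-\frac1\sigma.\tag{10}$$

*Then there are standardized training sets with $X^TX=nC$ that have a non-degenerate local minimizer arbitrarily close to $(rU,0)$.*

*Proof.* Let $\mu_1,\dots,\mu_k$ be the positive eigenvalues of $C$, with orthonormal eigenvectors $\phi_a$. Let $\xi$ be uniform on the $2k$ points $\pm\sqrt{k\mu_a}\,\phi_a$. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=C$. Since $k\le s$, $\mu_a\le s$ and $\|U\|=\sqrt s$, we have
$$\|rU^T\xi\|\le rs^{3/2},\qquad\|U^TC^+\xi\|\le s/\sqrt\mu,$$
where $C^+$ is the pseudo-inverse. Hence the softmax $\pi(\xi)$ of $rU^T\xi$ has all entries at least $\pi_0$. By the first inequality of (10),
$$\omega(\xi)=\pi(\xi)+\lambda\eta'(r)U^TC^+\xi$$
is a positive probability vector. We first use $\omega(\xi)$ as the distribution of the label of $\xi$, and replace the average loss by its expectation.

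At $(rU,0)$, the gradient of the loss in $b$ is $\mathbb E(\pi-\omega)=0$. Its gradient in $W$ is
$$\mathbb E\,\xi(\pi-\omega)^T=-\lambda\eta'(r)CC^+U=-\lambda\eta'(r)U,$$
which cancels the gradient of the penalty.

For the Hessian, take a direction $(Z,b')$ and decompose $Z=Z^0+Z'+Z''$ orthogonally. Here the rows of $Z^0$ are constant vectors, the rows of $Z'$ and $Z''$ lie in $\mathbb R^Q_0$, $CZ'=0$, and the columns of $Z''$ lie in $\operatorname{ran}C$. By (8), the loss contributes at least
$$\pi_0\,\mathbb E\|(Z'')^T\xi+b'\|^2\ge\pi_0\big(\mu\|Z''\|^2+\|b'\|^2\big).$$
Put $\zeta=\pi_0\mu/(\lambda\kappa(r))$. The hypothesis on $\ker C$ and the Cauchy–Schwarz inequality give
$$\sum_j\langle Z_j,u_j\rangle^2\le\Big(\frac{\|Z'\|}{\sqrt\sigma}+\|Z''\|\Big)^2\le\Big(\frac1\sigma+\frac1\zeta\Big)\big(\|Z'\|^2+\zeta\|Z''\|^2\big).$$
By (3), the whole Hessian form is therefore at least
$$\pi_0\|b'\|^2+\lambda\kappa(r)\Big[\|Z^0\|^2+\delta\big(\|Z'\|^2+\zeta\|Z''\|^2\big)\Big],$$
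where $\delta=1-(1+\theta(r))(1/\sigma+1/\zeta)$. The second inequality of (10) says that $\delta>0$.

Now replace the vectors $\omega(\xi)$ by nearby rational probability vectors. Repeat all $2k$ points equally often, with labels in these proportions. This gives a standardized training set with $X^TX=nC$. By the implicit function theorem, the non-degenerate local minimizer persists. □

For the exponential penalty and $t\ge0$, let $R_q(t)$ be the supremum of the redundancy of $T$. The supremum runs over all standardized training sets with $q+1$ classes, all $\lambda,\alpha>0$, all local minimizers of (1), and all non-empty sets $T$ on which $\alpha\|W_j\|>t$.

**Theorem 3.** *Let $\Phi_q$ be given by (2).*

*a) $R_q(t)\ge\Phi_q(t)$ for all $q$ and $t$. For each fixed $\alpha$, this bound is approached by non-degenerate local minimizers whenever it is positive.*

*b) If $q\le4$ or a Hadamard matrix of order $q$ exists, then $R_q(t)=\Phi_q(t)$ for all $t\ge0$.*

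*c) For every $q\ge5$, $R_q(t)=\Phi_q(t)$ outside $[\frac1{q-2},\frac1{t_q})\cup[t_q,q-2)$. On these two intervals, $R_q(t)\le(1+t_q^{-2})\,\Phi_q(t)$.*

*Proof.* a) By density, it suffices to prove $R_q(t)\ge1/(\sigma-1)$ for rational $\sigma\in\Sigma_q$ with $\sigma>1+t$. By (iii) and direct sums, there are real projections with $\Pi_1+\dots+\Pi_q=\sigma I_D$ for arbitrarily large $D$.

Choose an orthonormal basis of each range, and list all these vectors as $v_1,\dots,v_s$, where $s=\sigma D$. Fix an orthonormal basis of $\mathbb R_0^Q$, and let $u_j$ be its $c$-th vector if $v_j$ comes from $\Pi_c$. Since $\sum_jv_jv_j^T=\sigma I$, the matrix $P_0=(\langle v_i,v_j\rangle/\sigma)_{ij}$ is a projection of rank $D$ with diagonal entries $1/\sigma$. For $i\ne j$, either $v_i\perp v_j$ or $u_i\perp u_j$. Hence $P_0\circ UU^T=I/\sigma$. Set
$$C=\frac12\Big[\frac\sigma{\sigma-1}(I-P_0)+UU^T\Big].$$
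This is a correlation matrix whose range contains the columns of $U$. Its kernel is $\operatorname{ran}P_0\cap\ker U^T$, which has dimension at least $D-q$. By (5), the hypothesis of Lemma 2 on $\ker C$ holds.

Choose $r$ with $t<\alpha r<\sigma-1$. Then (10) holds for small $\lambda$. Lemma 2 gives a non-degenerate local minimizer with $\alpha\|W_j\|>t$ for all $s$ variables. Its redundancy is at least
$$\frac{D-q}{(\sigma-1)D+q},$$
which tends to $1/(\sigma-1)$ as $D\to\infty$.

b) Every set $T$ in the definition of $R_q(t)$ has $\theta_*>t$. For Hadamard orders, which include $q=1,2,4$, Theorem 2 therefore gives $R_q\le\Phi_q$. For any $q\ge3$, Theorem 1 gives the following bounds, and the indicated $\sigma\in\Sigma_q$ shows that each is at most $\Phi_q(t)$.

| Range of $t$ | Bound on $R_q(t)$ | Part of Theorem 1 | $\sigma$ |
|---|---|---|---|
| $[0,\frac1{q-1})$ | $q-1$ | a) | $1+\frac1{q-1}$ |
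| $[\frac1{q-1},\frac1{q-2})$ | $q-2$ | d) | $1+\frac1{q-2}$ |
| $[q-2,q-1)$ | $\frac1{q-1}$ | c) | $q$ |
| $[q-1,\infty)$ | $0$ | b) | not needed |

For $q=3$ these ranges cover $[0,\infty)$.

c) On $[1/t_q,t_q)$ we have $\Phi_q(t)=1/t$ by (ii), and $R_q(t)\le1/t$ by Theorem 1 a). Together with the table, this leaves only the two stated intervals. On the first, $R_q\le q-2$ and $\Phi_q\ge t_q$. On the second, $R_q\le1/t_q$, and $\Phi_q\ge1/(q-2)$ because $q-1\in\Sigma_q$. In both cases the ratio is at most $(q-2)/t_q=1+t_q^{-2}$. □

Some exact values given by Theorem 3 b) are as follows.

| Classes $Q$ | Worst-case redundancy as $t$ increases |
|---|---|
| 2 | $0$ |
| 3 | $1$ on $[0,1)$, then $0$ |
| 4 | $2$ on $[0,\frac12)$, $1$ on $[\frac12,1)$, $\frac12$ on $[1,2)$, then $0$ |
| 5 | steps $3,2,\frac53,\frac32,\dots$ down to $1$ at $t=1$, then $\dots,\frac23,\frac35,\frac12,\frac13$, and $0$ from $t=3$ |
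| 9 | $1/t$ on $[3-2\sqrt2,\,3+2\sqrt2]$, with infinitely many steps on each side |

**Remark.** No admissible penalty avoids redundancy when $Q\ge3$. If $\theta\ge1$ everywhere, then $r\eta'(r)$ is non-increasing, so $\eta'(r)\ge\eta'(1)/r$ on $(0,1]$. This contradicts continuity at $0$, and hence $\theta(r)<1$ for some $r$. The construction in a) with $\sigma=2$ then gives local minimizers that select almost $2k$ variables of rank $k$.

### 3.2. The approximation parameter and the limits of SDCA

In the rest of the paper, $\eta(r)=1-e^{-\alpha r}$ and $\beta=\lambda\alpha^2$.

We recall what we need about SDCA (Le Thi et al., 2017, Algorithm 2, with uniformly sampled batches of fixed size). Write $z=(W,b)$. The iterate $z^{l+1}$ minimizes a convex majorant $\widehat F^l$ of $F$, and the update keeps $b$ in $\mathbb R_0^Q$. By construction and their inequality (9),
$$\widehat F^0(z^0)=F(z^0),\qquad \widehat F^l(z^{l+1})\le\widehat F^l(z^l)\le\widehat F^{l-1}(z^l).$$
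By convexity of $\widehat F^l$, it follows that

$$F\le F(z^0)\quad\text{on every segment }[z^l,z^{l+1}].\tag{11}$$

Since $F$ is bounded below, their Theorem 1 shows that, with probability one, every limit point of $\{z^l\}$ is critical.

**Theorem 4.** *For standardized data, the following statements hold.*

*a) If $\beta>e^{Q-2}/2$, every local minimizer selects linearly independent variables.*

*b) If $Q\ge4$, $\alpha\ge2Q^{5/2}$ and $\beta\le e^{Q-5}/Q^2$, some training set with $Q$ variables of rank $Q-1$ has a non-degenerate local minimizer.*

*c) Every non-degenerate local minimizer has a neighborhood from which SDCA converges to it with probability one.*

*In particular, for fixed $\lambda$, the supremum of the values of $\alpha$ that allow a redundant local minimizer is $e^{Q/2+O(\log Q)}$.*

*Proof.* a) We use the radial test of Chen et al. (2010). Along $W_j+\epsilon u_j$, the second derivative of the loss is at most $1/2$, by (8) and standardization. That of the penalty is $-\beta e^{-\theta_j}$. Hence $\theta_j\ge\log(2\beta)>q-1$ for every selected $j$, and Theorem 1 b) applies.

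b) Let $s=Q$ and $u_j=\sqrt{Q/(Q-1)}\,(e_j-\mathbf 1/Q)$. Put $C=UU^T$, which is the correlation matrix of the $Q$ dummy variables of a balanced factor. Its kernel is spanned by $\mathbf 1$, and $\mu=Q/(Q-1)>1$. For $Z=\mathbf 1v^T$ with $v\in\mathbb R^Q_0$,
$$\sum_j\langle v,u_j\rangle^2=\frac Q{Q-1}\|v\|^2=\frac{\|Z\|^2}{Q-1}.$$
So we may take $\sigma=Q-1$ in Lemma 2. Let $r=(Q-3)/\alpha$. Then $\theta(r)=Q-3$ and $\pi_0\ge1/(eQ)$. The conditions (10) hold because
$$\lambda\eta'(r)s=\frac{\beta e^{3-Q}Q}\alpha\le\frac1{e^2Q^2}<\pi_0$$
and
$$\frac{\lambda\kappa(r)}{\pi_0\mu}\le\frac{\beta e^{4-Q}Q}{Q-3}\le\frac1{eQ(Q-3)}<\frac1{Q-2}-\frac1{Q-1}.$$

c) Take a closed ball around the minimizer $z^*$ on which $F$ is smooth and strongly convex. If $z^0$ is close enough to $z^*$, then $F(z^0)$ is smaller than the minimum of $F$ on the boundary. By (11), the iterates stay in the ball, where $z^*$ is the only critical point.

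For the last assertion, note that $\alpha=(e^{Q-5}/(\lambda Q^2))^{1/2}$ satisfies the hypotheses of b) for all large $Q$. □

By part c), the examples of Theorem 3 a) also attract SDCA.

### 3.3. SDCA with elimination

The exponential requirement on $\alpha$ disappears if we allow two explicit non-local moves. Assume $\beta>1/2$, and set
$$\tau=\sqrt{4\beta-1}-1,\qquad\psi(t)=2(e^t-1-t)/t.$$
At a critical point, let $T$ be the set of all selected variables and define $P$ by (4). Each of the following moves sets the row $j\in T$ to zero.

**(E1)** If $\theta_j<\tau$, replace $W_j$ by $0$.

**(E2)** If $(1+\psi(\theta_j))P_{jj}>1$, replace $W_i$ by $W_i-\sqrt{\kappa_j/\kappa_i}\,(P_{ij}/P_{jj})\,W_j$ for all $i\in T$.

The move (E2) leaves $XW$, and hence every training prediction, unchanged. It applies the pruning idea of Hassibi & Stork (1993) to the quadratic majorant of the penalty that underlies reweighted least squares (Cotter et al., 2005).

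> **Algorithm 1** SDCA with elimination for the problem (1)
>
> **Initialization:** Choose $(W,b)$ and keep all variables.
>
> **Repeat**
> 1. Run SDCA on the kept variables from $(W,b)$, and replace $(W,b)$ by a limit point.
> 2. If (E1) or (E2) applies to some $j$, perform one such move and discard the variable $j$.
>
> **Until** neither move applies in step 2.

**Theorem 5.** *Let $\beta>1/2$.*

*a) At a critical point, each applicable move strictly decreases $F$.*

*b) If neither move applies at a critical point, then $m\le k/\psi(\tau)$. In particular, this holds at every global minimizer.*

*c) If the runs of SDCA are bounded, Algorithm 1 stops after at most $d$ eliminations. With probability one, its output is critical for the problem on the kept variables and satisfies the bound in b).*

*Proof.* a) Consider (E1). By (8) and (9), the loss increases by at most $\lambda r_j\eta'(r_j)+r_j^2/4$. Using $e^\theta\ge1+\theta+\theta^2/2$, the change in $F$ is at most
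$$\lambda\Big[\frac{\theta_j^2}{4\beta}-1+(1+\theta_j)e^{-\theta_j}\Big]\le\lambda\theta_j^2\Big[\frac1{4\beta}-\frac1{(\theta_j+1)^2+1}\Big].$$
This is negative when $\theta_j<\tau$.

Consider (E2). Let $Y$ and $Y'$ have rows $\sqrt{\kappa_i}\,W_i$ and $\sqrt{\kappa_i}\,W_i'$, where $W'$ is the result of the move. Then $Y'=Y-Pe_jY_j/P_{jj}$. By (4) and (9), $PY=0$. Therefore
$$\|Y'\|^2=\|Y\|^2+\|Y_j\|^2/P_{jj}.$$
For $i\ne j$ and $r'\ge0$, concavity gives
$$\eta(r')-\eta(r_i)\le\eta'(r_i)(r'-r_i)\le\frac{\kappa_i}2\big((r')^2-r_i^2\big).$$
Sum this over $i\ne j$, and use $\|Y_j\|^2=\theta_je^{-\theta_j}$ and $2\eta(r_j)=(2+\psi(\theta_j))\|Y_j\|^2$. We obtain
$$\tilde p(W')-\tilde p(W)\le\frac{\|Y_j\|^2}2\Big(\frac1{P_{jj}}+1\Big)-\eta(r_j)=\frac{\|Y_j\|^2}2\Big(\frac1{P_{jj}}-1-\psi(\theta_j)\Big)<0.$$
The loss is unchanged, so $F$ decreases.

b) Since $\psi$ is increasing, the failure of both tests gives $P_{jj}\le1/(1+\psi(\tau))$ for all $j\in T$. Hence $m=\operatorname{tr}P\le s/(1+\psi(\tau))$, which is the bound. A global minimizer is critical and, by a), admits no move.

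c) Each elimination discards a variable. With probability one, every limit point taken in step 1 is critical for the current problem, so b) applies at termination. □

Since $m$ is an integer, the output has no redundancy once $\psi(\tau)>\operatorname{rank}X$. This requires only
$$\lambda\alpha^2\ge\big(\tfrac14+o(1)\big)\log^2\operatorname{rank}X,$$
whatever the number of classes. In the setting of Theorem 4 b), the rank is $Q-1$. There SDCA alone can keep a redundant variable for $\lambda\alpha^2$ up to $e^{Q-5}/Q^2$, whereas order $\log^2Q$ suffices for Algorithm 1.

## 4. Conclusions

With two classes, local minimizers of strictly concave approximations of the $\ell_{2,0}$-norm select independent variables. With three or more classes, this fails for every admissible penalty. For the exponential penalty, the worst-case redundancy is described by the sums of $Q-1$ projections, and excluding it through $\alpha$ alone requires $\alpha$ to be exponential in $Q$. An explicit elimination step added to SDCA avoids this cost.

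Our results are worst-case statements about exact linear dependence, and Theorem 5 treats exact limit points of SDCA. One case of Theorem 3 is left open. When $q\ge5$ is not the order of a Hadamard matrix, we have not decided whether $R_q=\Phi_q$ on the two short intervals of part c).

## References

Bourin, J.-C., Lee, E.-Y., and Lin, M. Positive definite matrices with Hermitian blocks and their partial traces. arXiv:1208.6494, 2012.

Casazza, P. G. and Fickus, M. Minimizing fusion frame potential. *Acta Applicandae Mathematicae*, 107:7–24, 2009.

Chen, X., Xu, F., and Ye, Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32(5):2832–2852, 2010.

Cotter, S. F., Rao, B. D., Engan, K., and Kreutz-Delgado, K. Sparse solutions to linear inverse problems with multiple measurement vectors. *IEEE Transactions on Signal Processing*, 53(7):2477–2488, 2005.

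Hassibi, B. and Stork, D. G. Second order derivatives for network pruning: Optimal Brain Surgeon. In *Advances in Neural Information Processing Systems 5*, 1993.

Kruglyak, S. A., Rabanovich, V. I., and Samoilenko, Yu. S. On sums of projections. *Functional Analysis and Its Applications*, 36(3):182–195, 2002.

Kruglyak, S. A., Rabanovich, V. I., and Samoilenko, Yu. S. Decomposition of a scalar matrix into a sum of orthogonal projections. *Linear Algebra and its Applications*, 370:217–225, 2003.

Lalonde, O. Quantum colorings of spheres. arXiv:2606.10872, 2026.

Le Thi, H. A., Pham Dinh, T., Le, H. M., and Vo, X. T. DC approximation approaches for sparse optimization. *European Journal of Operational Research*, 244(1):26–46, 2015.

Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for the large-sum of non-convex functions problem and its application to group variable selection in classification. In *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70, 2017.

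Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. Stochastic DCA for minimizing a large sum of DC functions with application to multi-class logistic regression. *Neural Networks*, 132:220–231, 2020.

Li, W., Bian, W., and Toh, K.-C. DC algorithms for a class of sparse group $\ell_0$ regularized optimization problems. arXiv:2109.05251, 2021.

Rao, B. D. and Kreutz-Delgado, K. An affine scaling methodology for best basis selection. *IEEE Transactions on Signal Processing*, 47(1):187–200, 1999.

Shenouda, J., Parhi, R., Lee, K., and Nowak, R. D. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *Journal of Machine Learning Research*, 25, 2024.
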